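# Measure for measure: Localization via paired comparisons in a fixed catalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user with ideal point $x\in\mathbb R^n$ ranks $\ell$ known items by their distance from $x$. We ask how many adaptively chosen comparisons between these items are needed to localize $x$ as finely as the items allow, that is, to learn the whole ranking. Items in general position admit $Q\asymp\ell^{2n}$ rankings. Jamieson and Nowak claimed that $O(n\log\ell)$ comparisons suffice on average, but this was recently disproved for their algorithm. We settle the question for all algorithms, in each fixed dimension as $\ell\to\infty$. For *every* catalog in general position, $(1+o(1))\log_2Q$ comparisons identify all but a vanishing fraction of the rankings. This is optimal even among arbitrary yes/no questions. The average behaves differently: for the worst catalog, the best possible average is $\log_2Q+\Theta(n^2\log\ell)$, with absolute implied constants.

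## 1 Introduction

In the ideal point model, a user is an unknown point $x\in\mathbb R^n$, items are known points, and the user prefers the nearer of any two items. A paired comparison therefore reveals on which side of a bisecting hyperplane $x$ lies. Massimino and Davenport [19] showed that adaptive comparisons localize $x$ exponentially fast, provided that new items can be generated around the current estimate. They left open what happens when only existing items can be shown, as in most recommender systems.

With a fixed catalog of $\ell$ items, the bisectors cut $\mathbb R^n$ into $Q$ cells, one for each possible ranking. The most we can learn is the cell of $x$, and this takes at least $\log_2Q$ answers on average. The difficulty is that the available hyperplanes may be badly placed. Each of them may remove only a tiny part of the remaining uncertainty.

### 1.1 Main results

We treat every catalog in general position, with no distributional, margin or precision assumption. For fixed $n\ge2$ and $\ell\to\infty$ we prove the following.

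**Almost every user can be localized at the information-theoretic limit.** One strategy identifies all but $o(Q)$ rankings with
$$(1+o(1))\log_2Q=(2n+o(1))\log_2\ell$$
comparisons (Theorem 1).

**The average cost is quadratic in the dimension.** Let $\bar m^*$ be the smallest achievable average number of comparisons, maximized over catalogs. Theorems 2 and 3 give
$$\frac{n(n-1)}3-o(1)\ \le\ \frac{\bar m^*-\log_2Q}{\ln\ell}\ \le\ 2n(n-1)+o(1).$$

The two results are compatible because the quadratic term is caused by a vanishing fraction of the users.

### 1.2 Related work

The problem is due to Jamieson and Nowak [17]. They observed that single rankings can require $\ell-1$ comparisons, and claimed an average of $O(n\log\ell)$ for every catalog in general position. Bodini [5] recently showed that their key lemma is false. He proved that procedures which insert the items in random order can need order $n^{3/2}\log\ell$ comparisons. He also obtained logarithmic upper bounds for i.i.d. items with a regular density. That lower bound does not cover other algorithms. To our knowledge, no valid logarithmic upper bound for all catalogs was known, whatever the dependence on $n$.

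Fredman's algorithm [14] uses $\log_2Q+2\ell$ comparisons, which here is dominated by the linear term. Logarithmic worst-case bounds are known with richer queries, such as arbitrary hyperplanes [16]. Related classification and optimization problems have been solved under margin or precision assumptions [11, 18].

Our lower bound builds on the familiar difficulty of finding a small cap by queries, as in Dasgupta [12]. The coordinates of Section 3 are a dual form of the generalized ham-sandwich theorem [3, 21]. Section 4 uses random sampling as in Clarkson and Shor [10], the device of charging a face to its lowest or highest vertex [20], and classical bounds on cell complexity. All quoted tools are stated in Appendix A as (F1)–(F7).

## 2 An observation model for fixed catalogs

Fix $n\ge2$ and items $p_1,\dots,p_\ell\in\mathbb R^n$. Comparing items $i$ and $j$ returns the sign of the affine function $\|x-p_j\|^2-\|x-p_i\|^2$. Let $H$ be the family of these $N=\binom\ell2$ functions, which we identify with their zero sets. A *cell* is a connected component of the complement of the hyperplanes, and we assume that $x$ lies in a cell.

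A *strategy* chooses comparisons adaptively and always ends by naming the correct cell. We write $\bar m$ for its number of comparisons averaged over the $Q$ cells. Randomization cannot lower the best value of $\bar m$.

The catalog is in *general position* if the bisectors of any $n$ disjoint pairs meet in a single point, and this point lies on no other bisector. This holds for almost all catalogs. Indeed, each condition is the nonvanishing of a polynomial. It can be met by placing the pairs, in independent directions, and the other items on concentric spheres of distinct radii.

Each such intersection point is the lowest vertex of a different cell, for a generic height function. Also $Q\le\sum_{i\le n}\binom Ni$. Hence
$$Q=(1+o(1))\binom Nn. \tag{1}$$

For the upper bounds we may assume that $H$ is *generic*: any $n$ normals are independent, and no $n+1$ hyperplanes share a point. A small perturbation of the coefficients achieves this and keeps every realized sign vector realized. A strategy for the perturbed family therefore also works for the original one. We may further normalize the last coordinate of every normal $a_h$ to $1$. Sections 3 and 4 apply to any generic family.

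Throughout, $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line. For a cell $P$, we write $f(P)$ for its number of facets and $|P|$ for its number of faces.

## 3 Guarantees for almost every user

**Theorem 1.** *Let $\epsilon>0$ and $\ell\ge\ell_0(n,\epsilon)$. Every catalog of $\ell$ items in general position admits a strategy that uses at most $(1+\epsilon)\log_2Q$ comparisons on all but $\epsilon Q$ rankings.*

This is optimal, since at most $2^t$ rankings can be identified within $t$ binary answers.

The idea is that every arrangement is mostly covered by boundedly many curved grids. Near a typical point, the hyperplanes of one grid behave like coordinate hyperplanes at all scales, so they support a nearly perfect binary search. We do not know which grid is right, but trying a wrong one wastes only a bounded number of comparisons.

Call a tuple $(S_1,\dots,S_n)$ of subsets of $H$ *transversal* if $\det(a_{h_1},\dots,a_{h_n})$ has the same nonzero sign for all choices $h_i\in S_i$. A subset *straddles* a point $y$ if it contains $h,h'$ with $h(y)\ge0\ge h'(y)$.

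**Lemma 1.** *For $\theta\in(0,\frac12)$ there is $K_0=K_0(n,\theta)$ with the following property. For large $N$, the family $H$ contains $K\le K_0$ disjoint classes of a common size $q$, with $Kq\ge(1-\theta)N$, such that:*

1. *all but $\theta K^n$ ordered $n$-tuples of classes are transversal;*
2. *every point is straddled by at most $\theta K$ classes.*

*Proof.* Let $r\in\{n,n+1\}$. Call a product of $r$ subsets *homogeneous* if a certain determinant has constant nonzero sign on it. For $r=n$ this is the determinant of the normals, and for $r=n+1$ that of the full coefficient vectors. Both are orientations of $r$ points in general position in $\mathbb R^{r-1}$.

Fix a small $\theta'$. Split $H$ into boundedly many nearly equal blocks, so that products of distinct blocks miss at most $\theta'N^r/2$ tuples. By (F1), each such product splits into $2^r$ products, one of which is homogeneous and holds a fixed positive fraction of its tuples. Repeat on the others. After boundedly many rounds, homogeneous products cover all but $\theta'N^r$ tuples.

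Take the common refinement of all sets used, for both values of $r$. If it has $J$ atoms, cut these into classes of size $q=\lfloor\theta'N/J\rfloor$ and discard the remainders. A product of classes lies inside one of our homogeneous products or is disjoint from all of them. So at most $2\theta'K^r$ of the $r$-tuples of classes are not homogeneous. This gives part 1.

If $n+1$ classes straddle $y$, each has a convex combination vanishing at $y$. These combinations are linearly dependent, so by multilinearity the tuple is not homogeneous. Thus at most $(2\theta')^{1/(n+1)}K$ classes straddle $y$. ∎

Fix a transversal tuple and put $S=S_1\cup\dots\cup S_n$. Define
$$z_i(y)=\#\{h\in S_i:h(y)>0\}.$$
Let $\rho(y,y')$ be the number of $h\in S$ that are positive at exactly one of $y,y'$. Then $\|z(y)-z(y')\|_\infty\le\rho(y,y')$, and $\rho(y,y'')\le\rho(y,y')$ for $y''\in[y,y']$. A *grid vertex* is the intersection of one hyperplane from each $S_i$.

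**Lemma 2.** *There is a continuous map $v:[1,q]^n\to\mathbb R^n$ with the following properties.*

1. *$|z_i(v(t))-t_i|\le n+1$. If $t_i$ is an integer, some $h\in S_i$ vanishes at $v(t)$.*
2. *If $1\le z_i(y)\le q-1$ for all $i$, then $y=v(t(y))$ for some $t(y)$ with $\|t(y)-z(y)\|_\infty\le1$.*
3. *Increasing $t_i$ alone either leaves $v(t)$ unchanged or strictly increases $h(v(t))$ for every $h\in S_i$.*

*Moreover, $z$ is injective on grid vertices.*

*Proof.* Let $\lambda_i(y,j)$ be the $j$th largest of the values $h(y)$, $h\in S_i$, and extend it linearly to real $j\in[1,q]$. Put $\Lambda_t(y)=(\lambda_i(y,t_i))_{i\le n}$.

The difference $\lambda_i(y,t_i)-\lambda_i(y',t_i)$ lies between the extreme values of $\langle a_h,y-y'\rangle$ over $h\in S_i$. Hence
$$\Lambda_t(y)-\Lambda_t(y')=L(y-y'),$$
where row $i$ of the matrix $L$ is a convex combination of normals from $S_i$. By transversality, such matrices form a compact set of invertible matrices. So $\Lambda_t$ is bi-Lipschitz, uniformly in $t$. Its image is closed, and it is open by invariance of domain. Thus $\Lambda_t$ has a unique zero $v(t)$, which is continuous in $t$.

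At most $n$ hyperplanes vanish at any point, which gives part 1. Part 2 follows from $\lambda_i(y,z_i)>0\ge\lambda_i(y,z_i+1)$. A grid vertex $w$ equals $v(z(w)+\mathbf 1)$, which gives injectivity.

For part 3, let $u\ne0$ be the change in $v$. For each $j\ne i$, some convex combination of normals from $S_j$ is orthogonal to $u$. By transversality no such combination exists in $S_i$. So the numbers $\langle a_h,u\rangle$, $h\in S_i$, have one strict sign. It is positive because $\lambda_i$ is nonincreasing in its second argument. ∎

Now fix $\delta\in(0,\frac14)$ and apply Lemma 1 with some $\theta\le\delta$. For a transversal tuple, consider three sets:

- $V_1$, the vertices of $H$;
- $V_2$, the vertices of $S$;
- $V_3$, the vertices of $S$ that are not grid vertices and satisfy $1\le z_i\le q-1$ for all $i$.

Write $U(w,s)=\{y:\|z(y)-z(w)\|_\infty\le s\}$. A grid vertex $w$ is *good* if $z(w)\in[\delta q,(1-\delta)q]^n$ and, for all $s\ge1$,
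$$|V_1\cap U(w,s)|\le\frac{K^ns^n}\delta,\qquad |V_2\cap U(w,s)|\le\frac{s^n}\delta,\qquad |V_3\cap U(w,s)|\le\frac{\theta s^n}\delta. \tag{2}$$

**Lemma 3.** *For large $N$, all but $C\delta N^n$ cells have a vertex that is good for some transversal tuple.*

*Proof.* Let $V$ be a finite set and $\alpha>0$. By injectivity of $z$ and the Vitali covering lemma, at most $C|V|/\alpha$ grid vertices $w$ satisfy $|V\cap U(w,s)|>\alpha s^n$ for some $s\ge1$.

Clearly $|V_1|\le CK^nq^n$ and $|V_2|\le Cq^n$. A vertex in $V_3$ uses no hyperplane from some class $S_i$, and that class straddles it. Choose $i$, then the other classes, then the vertex, and finally $S_i$. This shows
$$\sum_{\text{tuples}}|V_3|\le n\cdot K^{n-1}\cdot(nq)^n\cdot\theta K.$$
So at most $C\delta N^n$ grid vertices, over all tuples, fail to be good. By Lemma 1, at most $C\theta N^n$ vertices belong to no grid. Finally, every cell has a vertex, and every vertex belongs to $2^n$ cells. ∎

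**Lemma 4.** *There are $\theta\le\delta$, $\kappa\le\delta/4$, $s_0\ge2$ and $A$, depending only on $n$ and $\delta$, with the following property. Let $x$ lie in a cell with a good vertex $w$. Let $I\subset[1,q]^n$ be a box containing $t(x)$. Suppose that a longest side of $I$ has direction $i$, midpoint $\mu$ and length $s\in[s_0,\kappa q]$. Then:*

1. *at most $As$ hyperplanes of $H$ meet $v(I)$;*
2. *some $h\in S_i$ satisfies, for all $t\in I$,*
$$h(v(t))>0\ \text{ if } t_i>\mu+\delta s,\qquad h(v(t))<0\ \text{ if } t_i<\mu-\delta s.$$

*Proof.* For large $s_0$ we have $v(I)\subset U(w,2s)$. By Lemma 8 in the appendix, a hyperplane meeting $v(I)$ forms at least $cs^{n-1}$ vertices in $U(w,Cs)$ with members of $S$. Each vertex lies on $n$ hyperplanes. So (2) gives part 1 with $A=CK_0^n/\delta$.

In the same way, at most $Cs/\delta$ members of $S$ meet $v(I)$. Since $v(I)$ is connected, its $\rho$-diameter is at most $Cs/\delta$. Therefore
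$$[y,y']\subset U(w,Cs/\delta)\qquad\text{for all }y,y'\in v(I). \tag{3}$$

For each integer $j$ with $|j-\mu|\le\delta s/2$, let $t^j$ be the center of $I$ with coordinate $i$ replaced by $j$. Choose $h_j\in S_i$ vanishing at $y_j=v(t^j)$. If $h_j=h_{j'}$, then Lemma 2 gives $y_j=y_{j'}$ and hence $|j-j'|\le2n+2$. So there are at least $c\delta s$ distinct hyperplanes $h_j$.

Suppose that $h_j$ violates part 2, say because $h_j(v(t))\le0$ for some $t\in I$ with $t_i>\mu+\delta s$. Raising coordinate $i$ of $t^j$ to $t_i$ gives a point where $h_j\circ v\ge0$. By continuity, $h_j$ vanishes at some $y'=v(t')$ with $t'\in I$ and $t'_i=t_i$. For large $s_0$ we get
$$|z_i(y')-z_i(y_j)|\ge\delta s/4.$$
Thus at least $\delta s/4$ other members of $S_i$ meet $h_j$ on the segment $[y_j,y']$. The other kind of violation is symmetric.

Suppose that every $h_j$ violates part 2. By (3), at least $c\delta^2s^2$ pairs from $S_i$ then intersect in $U(w,Cs/\delta)$. Apply Lemma 8 inside each of these intersections. We obtain at least $c\delta^2s^n$ non-grid vertices of $S$ in $U(w,Cs/\delta)$. If $\kappa\le c\delta^2$, they all belong to $V_3$. Then (2) gives
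$$c\delta^2\le(\theta/\delta)(C/\delta)^n,$$
which is false for small $\theta$. ∎

**Proof of Theorem 1.** At any moment, let $D$ be the largest number of hyperplanes separating two cells consistent with the answers so far. By (F2), a number of comparisons depending only on $n$ and $\delta$ makes $D\le\kappa q/4$. Put $\beta=1/(\frac12+\delta)$. We process the transversal tuples one after another, as follows.

1. Choose $y$ in a consistent cell, and let $I$ be the cube with center $z(y)$ and side $2D+s_0$. If $I\not\subset[1,q]^n$, skip this tuple. Otherwise $t(x)\in I$ for every consistent $x$.
2. While the longest side of $I$ is at least $s_0$ and both conclusions of Lemma 4 hold for $I$, query the hyperplane $h$ from part 2. The answer shortens that side by the factor $\beta$ and keeps $t(x)\in I$.

The conditions in step 2 concern $I$ alone, so checking them costs no comparisons.

Suppose that a run changes $D$ to $D'$, and that its last cut is made on a side of length $s'$. A hyperplane missing the connected set $v(I)$ has a known sign. So at most $As'$ signs remain unknown, and in particular $D'\le As'$. Every side that was cut had length at least $s'$. Hence the run costs at most
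$$n\Big(1+\log_\beta\frac{2D+s_0}{s'}\Big)\le n\log_\beta\frac{D+1}{D'+1}+O_{n,\delta}(1).$$
There are at most $K_0^n$ runs, and these costs telescope.

Suppose that the cell of $x$ has a vertex that is good for the current tuple. For large $N$ this tuple is not skipped, and by Lemma 4 its run continues until all sides are shorter than $s_0$. Then $s'<2s_0$, so at most $2As_0$ signs remain unknown.

After all the runs, we query the unknown signs if there are at most $2As_0$ of them. We have constructed a *first stage* that always uses at most
$$n\log_\beta N+O_{n,\delta}(1) \tag{4}$$
comparisons. By Lemma 3 it identifies all but $C\delta N^n$ cells. Finish arbitrarily on the others. Taking $\delta$ small and using (1) proves the theorem. ∎

## 4 Guarantees on average

**Theorem 2.** *The strategy of Theorem 1 can be chosen so that also*
$$\bar m\le(1+\epsilon)\big(\log_2Q+2n(n-1)\ln\ell\big).$$

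When the first stage fails, we will go through the hyperplanes in random order and query those whose sign is not implied by the earlier ones. The cost is governed by the number of facets of cells in random subfamilies. The zone theorem alone bounds it by an unspecified function of $n$ times $\log N$. To obtain the factor $n(n-1)$, we show that only cells with nearly linearly many facets matter. We then show that almost all of their vertices lie on a few polygons.

Let $G$ be a generic family of $k$ hyperplanes and put $\gamma=1/(24n^2)$. Call a cell *giant* if $f(P)\ge k^{1-\gamma}$. By (F5),
$$\#\{P:f(P)\ge u\}\le C\big(k^n/u^3+k^{n-1}/u\big). \tag{5}$$
By (F4) and the Cauchy–Schwarz inequality, any $j$ cells of any subfamily of $G$ satisfy
$$\textstyle\sum|P|\le C\sqrt j\,k^{n/2}\log^nk. \tag{6}$$

**Lemma 5.** *At most $(1+o(1))\,k\binom k{n-2}$ vertices belong to giant cells, uniformly in $G$ as $k\to\infty$.*

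*Proof.* By (5), there are at most $Ck^{n-2+\gamma}$ giant cells. Let the distance between two cells be the number of hyperplanes separating them. Put $\sigma=k^{3\gamma}$ and $r=k^{(6n+3)\gamma}$.

Call a giant cell *crowded* if more than $r$ giant cells lie within distance $\sigma$ of it. Call a hyperplane *special* for a giant cell $P$ if it separates $P$ from some giant cell within distance $\sigma$. We count three kinds of vertices.

*Vertices of crowded cells.* Take a maximal set of crowded cells at pairwise distance greater than $2\sigma$, and call them centers. Their $\sigma$-balls are disjoint, so there are at most $Ck^{n-2+\gamma}/r$ centers.

Sample each hyperplane with probability $1/(4\sigma)$. Consider a vertex of a crowded cell, and a center within distance $2\sigma$ of that cell. With probability at least $c\sigma^{-n}$, the sample contains the $n$ hyperplanes through the vertex and no other hyperplane separating the two cells. The vertex then belongs to the sampled cell containing the center. By (6), the number of vertices of this kind is at most
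$$C\sigma^n\big(k^{n-2+\gamma}/r\big)^{1/2}k^{n/2}\log^nk=Ck^{n-1-\gamma}\log^nk.$$

*Vertices $w$ of a giant cell $P$ that lie on three hyperplanes not special for $P$.* Let $X$ be their number, and fix a generic height function. Each hyperplane through $w$ corresponds to the edge of $P$ that leaves it at $w$. Among our three hyperplanes, two, say $h$ and $h'$, have edges going in the same direction, up or down. Let $E$ consist of the other $n-2$ hyperplanes through $w$. Record for $w$ one such triple $(P,E,\text{direction})$.

We claim that two vertices $w\ne w'$ with the same $E$ and direction have cells $P,P'$ at distance greater than $\sigma$. Say the direction is up and $w'$ is lower than $w$. In the plane $\bigcap E$, the sides of $h$ and $h'$ containing $P$ form a wedge with lowest point $w$. If $P'$ were within distance $\sigma$ of $P$, it would lie on the same sides of $h$ and $h'$. Then $w'$ would lie in the wedge, a contradiction.

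Now form $R$ by sampling each hyperplane with probability $p=k^{-2\gamma}$. By Chernoff and union bounds, the following hold except with superpolynomially small probability:

- $|R|\le2pk$;
- $R$ separates any two giant cells at distance greater than $\sigma$;
- $R$ contains at least $pk^{1-\gamma}/2$ facet hyperplanes of every giant cell.

Call a cell of $R$ *marked* if it contains a giant cell. Each marked cell has at least $pk^{1-\gamma}/2$ facets. By (F4), marked cells therefore have at most $C(pk)^{n-1}k^\gamma\log^nk$ faces in total.

If a recorded triple has $E\subset R$, then the marked cell containing $P$ has a two-dimensional face in $\bigcap E$. By the claim, this cell, this face and the direction determine $w$. Taking expectations gives
$$p^{n-2}X\le C(pk)^{n-1}k^\gamma\log^nk,$$
so $X\le Ck^{n-1-\gamma}\log^nk$.

*All other vertices of giant cells.* Each lies on a two-dimensional face of an uncrowded giant cell, cut out by $n-2$ special hyperplanes. An uncrowded cell has at most $r\sigma$ special hyperplanes. So the number of these faces is at most
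$$Ck^{n-2+\gamma}(r\sigma)^{n-2}\le Ck^{n-2+1/4}.$$
Each face is a cell of the line arrangement induced on one of $\binom k{n-2}$ planes. Summing (F7) over the planes bounds the number of their vertices by $k\binom k{n-2}+Ck^{n-5/4}$. ∎

For a vertex $w$ of $G$, delete the $n$ hyperplanes through $w$. Let $\phi_G(w)$ be the number of facets of the resulting cell containing $w$.

**Lemma 6.** *For every $\epsilon>0$ there is $M=M(n,\epsilon)$ such that every generic family $G$ of $k$ hyperplanes satisfies*
$$\sum_{w:\ \phi_G(w)>M}\phi_G(w)\le\big(n(n-1)+\epsilon\big)\binom kn.$$

*Proof.* The sum is empty unless $k>M$, so we may take $k$ large. Since $\phi_G\le k$, Lemma 5 shows that vertices of giant cells contribute at most
$$(1+o(1))k^2\binom k{n-2}=\big(n(n-1)+o(1)\big)\binom kn.$$

Let $W(u)$ count the pairs $(P,w)$ where $f(P)\ge u$ and $w$ is a vertex of $P$. The cell defining $\phi_G(w)$ is made of the $2^n$ cells around $w$. One of these has at least $2^{-n}\phi_G(w)$ facets. So the remaining vertices contribute at most $C\sum_uuW(u)$, where $u$ runs over the powers of two in $[2^{-n-1}M,\,k^{1-\gamma}]$.

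By (5) and (6),
$$W(u)\le Ck^n\big(u^{-3/2}+(uk)^{-1/2}\big)\log^nk. \tag{7}$$
The terms with $u>\sqrt k$ therefore total at most $Ck^{n-\gamma/2}\log^nk$.

For $u\le\sqrt k$ we localize (7) in order to remove the factor $\log^nk$. By (F6), cover $\mathbb R^n$ by $C(k/u^2)^n$ polyhedra $\Delta$ of bounded complexity, whose interiors each meet at most $u^2$ hyperplanes. A hyperplane that only touches $\Delta$ contains one of its faces. So by genericity the closed set $\Delta$ meets at most $Cu^2$ hyperplanes.

A pair $(P,w)$ with $w\in\Delta$ corresponds injectively to a pair $(P',w)$ in the arrangement of these hyperplanes, with $P\subset P'$. If the closure of $P'$ avoids $\partial\Delta$, then $P'=P$. By (7) there are at most $Cu^{2n-3/2}\log^nu$ such pairs. By (F3) there are at most $Cu^{2n-2}$ others. Hence
$$W(u)\le Ck^nu^{-3/2}\log^nu.$$
The terms with $u\le\sqrt k$ thus total at most $Ck^nM^{-1/2}\log^nM$. Take $M$ large. ∎

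**Proof of Theorem 2.** Choose $M$ by Lemma 6. Then choose $\delta$ so small that the first stage fails on at most $(\epsilon/M)\binom Nn$ cells.

After a failure, go through $H$ in random order. Query a hyperplane exactly when it cuts the cell of its predecessors that contains $x$. This determines every sign.

Fix a generic height function. At most $CN^{n-1}$ cells have no lowest vertex, and together they cost at most $CN^n$ comparisons. The other cells correspond bijectively to their lowest vertices.

Consider a cell with lowest vertex $w$, and let $B$ be the set of $n$ hyperplanes through $w$. The $k$th hyperplane of $H\setminus B$ is queried only if it supports a facet of the cell containing $w$ in $R_k$, the set of the first $k$ such hyperplanes. Given $R_k$, each of its members is equally likely to be last. So the expected cost for this cell is at most
$$n+\sum_{k=1}^{N-n}\frac1k\,\mathbb E\,\phi_{R_k\cup B}(w).$$

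For a uniformly random vertex $w$, conditioning on $G=R_k\cup B$ leaves $w$ uniform among the vertices of $G$. Lemma 6 therefore gives
$$\sum_{w\text{ failed}}\mathbb E\,\phi_{R_k\cup B}(w)\le M\cdot\frac\epsilon M\binom Nn+\big(n(n-1)+\epsilon\big)\binom Nn.$$
Summing over $k$, some fixed order has total second-stage cost at most
$$\big(n(n-1)+2\epsilon\big)\binom Nn\ln N+CN^n.$$
Divide by $Q$, add (4), and use (1) and $\ln N\le2\ln\ell$. Taking $\delta$ small and rescaling $\epsilon$ completes the proof. ∎

## 5 A lower bound on the average

We now show that the quadratic term cannot be avoided. In particular, no strategy achieves $\bar m\le C_0\,n\log\ell+K_n$ for all catalogs with $C_0$ absolute, whatever the constants $K_n$.

**Theorem 3.** *Let $\epsilon>0$ and $\ell\ge\ell_0(n,\epsilon)$. There is a catalog of $\ell$ items in general position on which every strategy has*
$$\bar m\ge(1-\epsilon)\Big(\log_2Q+\frac{n(n-1)}3\ln\ell\Big).$$

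In our catalog, a typical ranking is described by the $n$ sign changes of a sequence. Two sign changes at distance $r$ hide each other, and finding them takes order $\ell/r$ comparisons. Such a pair occurs with probability of order $n^2/\ell$ for each $r$, which produces a harmonic sum.

A *matching* $F$ is a set of $n$ disjoint pairs $(i,j)$ with $1\le i<j\le\ell$. We call $j$ a *root* and $i$ its *partner*. Let $b(j)$ be the number of roots greater than $j$, and put $g_j(x)=\|x-p_j\|^2-\|x\|^2$.

**Lemma 7.** *There is a catalog in general position that realizes distinct rankings $\pi_F$, one for each matching $F$, with these properties:*

1. *if $j$ is not a root, then $\operatorname{sign}(g_j-g_i)=(-1)^{b(j)}$ for all $i<j$;*
2. *if $(i,j)\in F$, then $i$ and $j$ are adjacent in $\pi_F$, and $\operatorname{sign}(g_j-g_i)=-(-1)^{b(j)}$.*

*Proof.* Let $e_j=(1,j,\dots,j^{n-1})$ and $p_j=T^je_j$, with $T$ large. Let $F$ have roots $j_1<\dots<j_n$. Parametrize $x$ by the polynomial $\psi(j)=2T^{-j_n}\langle e_j,x\rangle$, which has degree less than $n$. Then
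$$g_j=T^{2j}\|e_j\|^2-T^{j+j_n}\psi(j).$$
The equations $g_j=g_i$ for $(i,j)\in F$ read
$$\psi(j)-T^{i-j}\psi(i)=T^{j-j_n}\|e_j\|^2-T^{2i-j-j_n}\|e_i\|^2.$$
As $T\to\infty$ they converge to a nonsingular Vandermonde system. Its solution is a positive multiple of $\prod_{a<n}(j-j_a)$.

So for large $T$ the equations have a unique solution. At this solution $g_j=O(T^{j+\max(j,j_n)})$ for every $j$. If $j$ is not a root, then $g_j$ has exactly this order, and its sign is $(-1)^{b(j)}$. This gives property 1, and shows that the only ties are the pairs of $F$. Their $n$ equations are independent, so a small displacement of $x$ gives property 2.

The ranking determines $F$. Indeed, going down from $j=\ell$, the value $b(j)$ is already known, and $j$ is a root exactly when the rule in property 1 fails. Property 2 then identifies its partner.

There are finitely many matchings, so one $T$ serves for all. A small perturbation of the items gives general position and preserves these rankings. ∎

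**Proof of Theorem 3.** Use the catalog of Lemma 7 and fix a strategy. By (1), the rankings $\pi_F$ make up a fraction $1-o(1)$ of all rankings.

Let $D=\lfloor\ell/\ln\ell\rfloor$, and call a matching *spread* if its roots are pairwise more than $D$ apart. A fraction $1-o(1)$ of the matchings are spread. Any $J$ leaves of a binary tree have average depth at least $\log_2J$. So spread matchings contribute at least $(1-o(1))\log_2Q$ to $\bar m$.

Next fix a spread set $F'$ of $n-2$ disjoint pairs, and an integer $1\le r\le D$. Consider the matchings
$$F=F'\cup\{(i,u),(i',u+r)\}$$
in which $u$ and $u+r$ are more than $D$ away from every root of $F'$. These matchings are not spread, and each determines its $F'$, $r$ and $u$. No root of $F'$ lies in $[u,u+r]$. At least $\ell'=\ell-CD$ values $u\ge2n+2$ are admissible. Each of them allows at least $(u-2n)^2$ choices of $(i,i')$.

Given a comparison, replace any root of $F'$ in it by its partner.

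- If the two items now coincide, the answer is determined by $F'$, by property 2.
- Otherwise, by adjacency, the replacement does not change the answer. Call the larger of the two resulting indices the *probe*.

A probe $j\notin[u,u+r]$ is not a root of $F$, and the parity of $b(j)$ depends only on $F'$. By property 1, the answer is then a default value determined by $F'$.

Feed these default answers to the strategy. This produces a sequence of probes that depends only on $F'$. Suppose that the probes of its first $t$ comparisons miss $[u,u+r]$. Then all matchings with this $u$ give the same first $t$ answers, so each needs more than $t$ comparisons.

These probes hit $[u,u+r]$ for at most $t(r+1)$ values of $u$. Any $J$ admissible values of $u$ account for at least $J^3/3$ matchings. Hence the total cost of the matchings with our $F'$ and $r$ is at least
$$\sum_{t\ge0}\frac{\big(\ell'-t(r+1)\big)_+^3}3\ge\frac{\ell'^4}{12(r+1)}.$$

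Sum over $r\le D$ and over the $(1-o(1))N^{n-2}/(n-2)!$ choices of $F'$. Since $\ell'^4=(4+o(1))N^2$, the total is at least
$$(1-o(1))\frac{N^n\ln\ell}{3\,(n-2)!}.$$
Dividing by $Q=(1+o(1))N^n/n!$ gives the second term of the theorem. ∎

## 6 Discussion

For almost every ranking, restricting the comparisons to an existing catalog costs nothing to first order: each answer yields nearly a full bit. This holds for any geometry in general position. The intuition of [17, 19] that the cost is linear in the dimension is thus correct for the typical user. For the average on a worst-case catalog, the correct order is $n^2\log\ell$.

These results are asymptotic. The threshold $\ell_0(n,\epsilon)$ in our upper bounds is very large, and we have counted comparisons without regard to computation. It remains open whether similar bounds hold when $\ell$ is polynomial in $n$, and where the true constant lies between $\frac13$ and $2$. We also do not know whether noisy comparisons in a fixed catalog can attain the capacity of the noise channel.

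## References

1. P. K. Agarwal and B. Aronov. Counting facets and incidences. *Discrete Comput. Geom.* 7, 1992.
2. B. Aronov, J. Matoušek and M. Sharir. On the sum of squares of cell complexities in hyperplane arrangements. *J. Combin. Theory Ser. A* 65, 1994.
3. I. Bárány, A. Hubard and J. Jerónimo. Slicing convex sets and measures by a hyperplane. *Discrete Comput. Geom.* 39, 2008.
4. I. Bárány and P. Valtr. A positive fraction Erdős–Szekeres theorem. *Discrete Comput. Geom.* 19, 1998.
5. O. Bodini. The active ranking algorithm of Jamieson and Nowak: exact constant, Poisson zero cells, and the refutation of the $O(d\log n)$ bound. arXiv:2612.05600, 2026.
6. R. J. Canham. A theorem on arrangements of lines in the plane. *Israel J. Math.* 7, 1969.
7. B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica* 10, 1990.
8. B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4, 1989.
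9. K. Clarkson, H. Edelsbrunner, L. Guibas, M. Sharir and E. Welzl. Combinatorial complexity bounds for arrangements of curves and spheres. *Discrete Comput. Geom.* 5, 1990.
10. K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.
11. V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.
12. S. Dasgupta. Analysis of a greedy active learning strategy. *NIPS*, 2004.
13. H. Edelsbrunner, R. Seidel and M. Sharir. On the zone theorem for hyperplane arrangements. *SIAM J. Comput.* 22, 1993.
14. M. Fredman. How good is the information theory bound in sorting? *Theoret. Comput. Sci.* 1, 1976.
15. D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.
16. M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. *FOCS*, 2020.
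17. K. Jamieson and R. Nowak. Active ranking using pairwise comparisons. *NIPS*, 2011.
18. D. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
19. A. Massimino and M. Davenport. As you like it: Localization via paired comparisons. arXiv:1802.10489, 2018.
20. R. Seidel. The upper bound theorem for polytopes: an easy proof of its asymptotic version. *Comput. Geom.* 5, 1995.
21. W. Steiger and J. Zhao. Generalized ham-sandwich cuts. *Discrete Comput. Geom.* 44, 2010.

## A Supporting results

In (F2)–(F6), the arrangement consists of $k\ge2$ generic hyperplanes in $\mathbb R^n$.

**(F1) Same-type lemma [4].** Let $X_1,\dots,X_r\subset\mathbb R^{r-1}$ be disjoint finite sets whose union is in general position. There are subsets $Y_i\subset X_i$ with $|Y_i|\ge c_r|X_i|$ such that all tuples in $Y_1\times\dots\times Y_r$ have the same orientation. Here $c_r>0$ depends only on $r$.

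**(F2) Nets [15].** For $\alpha>0$ there is a subfamily, of size bounded in terms of $n$ and $\alpha$, that separates any two cells separated by more than $\alpha k$ hyperplanes.

**(F3) Zone theorem [13].** The cells whose closures meet a given hyperplane satisfy $\sum|P|\le Ck^{n-1}$. This closed form follows by applying the usual one to two nearby translates.

**(F4) Sum of squares [2].** $\sum_P|P|^2\le Ck^n\log^{\lfloor n/2\rfloor-1}k$.

**(F5) Facets of many cells** ([9] for $n=2$, [1] for $n\ge3$). Any $j$ cells have at most $C(j^{2/3}k^{n/3}+k^{n-1})$ facets in total.

**(F6) Cuttings [7].** For $1\le r\le k$, space can be covered by $Cr^n$ possibly unbounded simplices, the interior of each meeting at most $k/r$ hyperplanes.

**(F7) Canham's bound [6].** In an arrangement of at most $k$ lines, two cells have at most four bounding lines in common. Consequently, any $j$ cells have at most $k+2j\sqrt k$ edges, and hence at most that many vertices. Indeed, if line $h$ bounds $d_h$ of the cells, then
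$$\sum_hd_h\le k+\sum_h\sqrt{d_h(d_h-1)}\le k+\sqrt{4kj(j-1)}.$$

The last tool is a form of the packing lemma of Chazelle and Welzl [8]. We use $S\subset H$ and $\rho$ as in Section 3.

**Lemma 8.** *Let $y$ lie in a flat $\Lambda$ that is the intersection of $n-j$ hyperplanes of $H$, and let $1\le s\le(|S|-n)/2$. Then at least $cs^j$ vertices formed by $\Lambda$ and $j$ further members of $S$ lie within $\rho$-distance $Cs$ of $y$.*

*Proof.* The case $j=0$ is trivial. Otherwise, take a generic line through $y$ in $\Lambda$. It crosses at least $2s$ members of $S$, so one of its closed rays from $y$ meets at least $s$ of them. The first $\lfloor s\rfloor$ of these are met within $\rho$-distance $s+n$ of $y$.

Move to any one of these intersection points, intersect $\Lambda$ with the corresponding hyperplane, and repeat. After $j$ steps we have $\lfloor s\rfloor^j$ sequences of hyperplanes. Each ends at a vertex within distance $j(s+n)$ of $y$, and each vertex arises at most $j!$ times. ∎
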